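# Sharp approximation rates for shallow learned-context neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the accuracy of a learned-context neural network with one hidden ReLU layer depends on its width and its number of task parameters. Inputs lie in the unit ball in dimension $d\ge2$, and tasks range over the unit ball of the ReLU variation space. With $N$ shared neurons and $k$ task parameters, the optimal worst-case $L_p$ error, $1\le p\le\infty$, is
$$N^{-2/d}+N^{-(1+1/p)/(d-1)}+k^{-1/2-3/(2d)},$$
up to powers of $\log N$ and constants depending on $d$. No bound on the weights is assumed. Retraining only the last layer of such a network gives $N^{-(1+1/p)/d}$, up to the same factors. In terms of width, a learned context thus gains one input dimension in the uniform norm and at most logarithmic factors in mean absolute error. In terms of task parameters, it removes the curse of dimensionality from the exponent. The lower bound in $k$ holds at every fixed depth.

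## 1 Introduction

Machines built from the same drawing rarely behave in quite the same way. It is natural to describe them by one shared model and a few numbers for each machine. Such a description has two costs: the size of the shared model and the count of individual numbers.

*Learned-context neural networks* supply the individual numbers as additional inputs to a shared network. Sandnes et al. (2023) proved that one number per task is enough to approximate any finite set of continuous tasks on a compact domain. They also showed that a network which adapts only its last layer may need $m$ numbers per task for $m$ tasks. Their theorem leaves the size of the shared network unbounded. We ask how much of the advantage remains when both costs are counted.

We study networks with one hidden layer, and tasks that a single-task network of this kind represents with bounded weight norm. The context can move the hyperplane of each neuron, but it cannot rotate it. This places the architecture between linear approximation and approximation by fully trainable networks.

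### 1.1 Contributions

For this architecture and task class, we find the joint rate in the width and the task parameter dimension, in every $L_p$ and up to logarithmic factors (Theorem 6). Two different obstructions limit the use of width. In $L_2$, they exchange roles at input dimension four.

Both obstructions come from a finite example (Theorem 4). It has $m$ tasks of $n$ neurons each, where $n\le m^{1/(d-1)}$. Below an explicit inverse-polynomial error, a shared hidden layer needs more than half of the $mn$ neurons used by separate networks, however many task parameters it has.

The main technical step is a stability inequality for shallow ReLU networks (Lemma 9). It lets us prove these bounds with unrestricted weights.

### 1.2 Outline

Section 2 gives notation and earlier results, and Section 3 describes the architectures. Section 4 proves the rates. Sections 5 and 6 discuss the findings and conclude. The appendix proves the stability inequality and constructs the test functions used in the lower bounds.

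## 2 Background

### 2.1 Shallow neural networks

Let $B$ be the closed unit ball of $\mathbf R^d$, $d\ge2$, and let $\|\cdot\|_p$ refer to the uniform probability measure on $B$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. Write $\sigma(t)=\max(t,0)$ and
$$\gamma=\frac12+\frac3{2d},\qquad W_p(N)=N^{-2/d}+N^{-(1+1/p)/(d-1)}.$$

**Definition 1.** The task class $\mathcal V$ consists of the functions
$$f_\mu(x)=\int\sigma(\theta\cdot x-b)\,d\mu(\theta,b),\qquad x\in B,$$
where $\mu$ is a signed measure on $S^{d-1}\times[-1,1]$ with total variation at most one.

This is the unit ball of the ReLU variation space (Bach, 2017). Its members take values in $[-2,2]$. We use three published results.

**(F1)** For every probability measure $\mu$ on $S^{d-1}\times[-1,1]$ and every integer $s\ge1$, there is a probability measure $\nu$ with at most $s$ atoms such that $\|f_\mu-f_\nu\|_\infty\le Cs^{-\gamma}$ (Siegel, 2025, building on Matoušek, 1996).

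**(F2)** For $n\ge1$, the class $\mathcal V$ cannot be covered by $2^n$ balls of radius $cn^{-\gamma}$ in $L_2$ (Siegel and Xu, 2024). Their larger interval of offsets $b$ changes the class only within a constant factor.

**(F3)** If a class of $[0,1]$-valued functions has pseudo-dimension $P$, then its $\delta$-separated subsets in $L_1$ of a probability measure have at most $e(P+1)(2e/\delta)^P$ elements, for $0<\delta\le1$ (Haussler, 1995).

### 2.2 Multi-task learning

Task-specific output layers go back to Caruana (1997). Silver et al. (2008) used a one-hot task input, and Zintgraf et al. (2019) used trainable context inputs. Our starting point is Theorem 2 and Proposition 3 of Sandnes et al. (2023), described above.

Galanti and Wolf (2020) compare the size of context-based models with that of hypernetworks. Shen et al. (2022) approximate continuous functions by deep networks with few target-dependent parameters. Zhang (2026) obtains sharp joint rates in latent dimension and network size for Hölder classes. That result allows growing depth and lets the latent vector affect all weights, so it does not face the restriction to shared directions studied here.

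### 2.3 Related approximation problems

Williams et al. (2025) prove universal approximation with random weights and learned biases. Giannou et al. (2023) reproduce target networks by tuning the normalization layers of deeper networks. He et al. (2026) study shallow networks in which only a proportion of the neurons is trainable. We know of no earlier matching rates for bias adaptation on $\mathcal V$.

Lower bounds for linear approximation of neural network classes go back to Barron (1993). Siegel and Xu (2024) show that every $k$-dimensional linear space has worst-case $L_2$ error at least $ck^{-3/(2d)}$ on $\mathcal V$. This does not apply to movable biases. Maiorov (1999) and Eldan and Shamir (2016) exploit a limited supply of directions to prove lower bounds. Our argument also counts the neurons available in each direction.

## 3 Learned-context neural networks

A learned-context network with one hidden layer of width $N$ and $k$ task parameters has the form
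$$h(x,\beta)=a_0+\sum_{i=1}^N a_i\,\sigma(w_i\cdot x+\ell_i\cdot\beta+q_i),\qquad\beta\in\mathbf R^k.\tag{1}$$
Only $\beta$ depends on the task.

### 3.1 A short context controls any small set of biases

The context confines the $N$ biases to an affine space of dimension at most $k$. This is less restrictive than it seems, because an inactive neuron does not need a precise bias. The following is the classical argument that cyclic polytopes are neighborly (Gale, 1963).

**Proposition 1.** *Set $q_i=0$ and $\ell_i=(1,i,\dots,i^{k-1})$. For every set $I$ of neurons with $2|I|<k$, some $\beta$ gives the neurons in $I$ any prescribed biases and makes all other neurons vanish on $B$.*

*Proof.* The bias of neuron $i$ is $P(i)$, where $P$ is the polynomial with coefficient vector $\beta$. Let $P_0$ be the Lagrange interpolant of the prescribed biases. Take $P(t)=P_0(t)-A\prod_{j\in I}(t-j)^2$. For large $A$, we have $P(i)\le-|w_i|$ for all $i\notin I$. ∎

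### 3.2 Comparable architectures

A *last-layer network* fixes the hidden neurons and adapts their output weights. A *context-sensitive network* adapts all hidden biases freely. With one hidden layer, both of these and the network (1) produce functions
$$g(x)=A(x)+\sum_{i=1}^N a_i\,\sigma(w_i\cdot x+q_i),\tag{2}$$
where $A$ is affine and the vectors $w_i$ are shared. Our lower bound on width allows $A$, $a_i$ and $q_i$ all to depend on the task.

## 4 Task approximation rates

**Definition 2.** For $1\le p\le\infty$, let
$$E_p(N,k)=\inf_h\ \sup_{f\in\mathcal V}\ \inf_{\beta\in\mathbf R^k}\|f-h(\cdot,\beta)\|_p,$$
where $h$ ranges over the networks (1).

This is the error for a new task after the shared parameters are frozen. Since $\mathcal V$ is totally bounded in the uniform norm, it is also the supremum of the optimal errors over all finite sets of tasks in $\mathcal V$.

### 4.1 A shared network for all tasks

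**Proposition 2.** *For $N\ge2$, $k\ge1$ and $1\le p\le\infty$,*
$$E_p(N,k)\le C(\log N)^5\big(W_p(N)+k^{-\gamma}\big).$$

The proof refines a partition adaptively, in the manner of Birman and Solomyak (1967). The refinement threshold is relative to the mass in each direction. This allows the directions to be allocated before the task is known.

*Proof.* Fix $R\ge2$ and an integer $s\ge1$. Apply (F1) to the positive and negative parts of $\mu$. At a uniform error of $Cs^{-\gamma}$, we may assume that $\mu$ has at most $2s$ atoms.

*Coordinates.* Rescale each neuron so that its largest input weight has absolute value one, and group the neurons by the position and sign of that weight. Each of the $2d$ groups has the form
$$\int\sigma(t+u\cdot y-b)\,d\mu(u,b).$$
Here $t$ is a signed coordinate of $x$, and $y$ contains the other coordinates. The new measure $\mu$ has total variation at most one and lives on $Q_0=[-d,d)^d$. We treat each group separately.

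*Partition.* At level $j$, divide $Q_0$ into $2^{jd}$ equal half-open cubes. A *column* is the union of the cubes with a common projection to the $u$ coordinates. Put
$$n_j=R\,2^{-j(d-1)}.$$
A level-$j$ cube $Q$ in column $\Gamma$ is *heavy* if $|\mu|(Q)>|\mu|(\Gamma)/n_j$. A column has at most $n_j$ heavy cubes, and none if $n_j\le1$.

Starting with $Q_0$, repeatedly split heavy cubes. The resulting leaves are not heavy, and their levels satisfy $2^j\le2R^{1/(d-1)}$.

*Error.* On each leaf, replace $\sigma(t+u\cdot y-b)$ by its multilinear interpolant in $(u,b)$ at the vertices. Integration against $\mu$ gives $2^d$ neurons per leaf, with coefficients in $[-1,1]$.

At level $j$, the interpolation error is at most $C2^{-j}$. It vanishes unless $t+u\cdot y-b$ changes sign on the cube. If $(u_Q,b_Q)$ is the center, a sign change requires
$$|t+u_Q\cdot y-b_Q|\le C2^{-j}.$$
For a given cube, this restricts $x$ to a set of measure at most $C2^{-j}$. For a given $x$, it holds for at most $C$ cubes in each column. Leaves are not heavy, and the column masses sum to at most one. The total error $e_j$ from the leaves of level $j$ therefore satisfies
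$$\|e_j\|_1\le C4^{-j},\qquad\|e_j\|_\infty\le C2^{-j}/n_j.$$

If $2^j\le R^{1/d}$, the second bound is $C2^{j(d-2)}/R\le CR^{-2/d}$. For the remaining levels we use
$$\|e_j\|_p\le\|e_j\|_1^{1/p}\|e_j\|_\infty^{1-1/p}\le C\,2^{-j(1+1/p)}n_j^{-(1-1/p)}.$$
The right side is monotone in $2^j$. At the endpoints $R^{1/d}$ and $2R^{1/(d-1)}$, it is bounded by constant multiples of the two terms of $W_p(R)$. Summing over the levels gives error at most $CW_p(R)\log R$.

*Shared directions.* A level-$j$ column contains at most $2n_{j-1}$ leaves. The vertex neurons of every cube in that column have the same list of $2^d$ input weight vectors. Reserve $\lfloor2n_{j-1}\rfloor$ copies of this list for each column. This uses at most $4^dR$ slots per level, and $CR\log R$ slots over all levels and groups. The reservation does not depend on $\mu$. For any one task, at most $2^{d+1}s$ slots have nonzero coefficients.

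*Shared output weights.* Let $T=\lceil3\log_2R\rceil$. Replace each slot by $2T$ neurons with output weights $\pm2^{-1},\dots,\pm2^{-T}$. Activating at most $T$ of them reproduces the required coefficient to within $2^{-T}$. The total added error is at most $CR^{-1}\le CW_p(R)$.

The network now has width at most $CR\log^2R$, and each task activates at most $2^{d+1}sT$ neurons. Choose $R=cN/\log^2N$ and $s=\lfloor ck/\log N\rfloor$. For small $c$, the width is at most $N$ and Proposition 1 supplies the required context. All exponents in $W_p$ are at most two in absolute value, so the stated bound follows. If these choices give $R<2$ or $s=0$, the zero network already satisfies the bound. ∎

### 4.2 Effect of network width

Fix $r=1/(10\sqrt d)$ and a resolution $0<\alpha\le r/4$. For a unit vector $\theta$, define the slab
$$S(\theta,b)=\{x\in B:|\theta\cdot x-b|\le\alpha\}.$$
A neuron $\sigma(w\cdot x+q)$ is *aligned* with $\theta$ if $|w-(w\cdot\theta)\theta|<2\alpha|w|$. It is *close* to $(\theta,b)$ if, in addition, its hyperplane meets $S(\theta,b)$. Alignment does not depend on the bias.

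The next lemma detects a kink that has no close neuron. It is proved in Appendix A.

**Lemma 3.** *Let $|b|\le r/4$ and $N\ge1$. There is a function $\Psi$ supported in $S(\theta,b)$ such that:*

1. *$\int\Psi A\,dx=0$ for every affine $A$, and $\int\Psi(x)\sigma(\theta\cdot x-b)\,dx=1$;*
2. *$\|\Psi\|_\infty\le C\alpha^{-2}\log^{d+2}(N/\alpha)$;*
3. *$|\int\Psi g\,dx|\le\alpha\|g\|_1$ for every $g$ of the form (2) with no neuron close to $(\theta,b)$.*

**Theorem 4.** *Let $m,n$ be positive integers with $n\le m^{1/(d-1)}$. There are tasks $f_1,\dots,f_m\in\mathcal V$, each a combination of $n$ neurons, with the following property. For any vectors $w_1,\dots,w_N$ with $1\le N\le mn/2$, some task $f_j$ satisfies*
$$\|f_j-g\|_p\ge\frac{c\,m^{-(1+1/p)/(d-1)}\,n^{-(1-1/p)}}{\log^{d+2}(2m)}$$
*for all $g$ of the form (2) with these vectors and all $1\le p\le\infty$. The same tasks are represented exactly by a network (1) with $N=mn$ and $k=2$.*

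*Proof.* Put $\alpha=c_0m^{-1/(d-1)}$, with $c_0\le r/32$ sufficiently small. By a volume argument, there are unit vectors $\theta_1,\dots,\theta_m$ whose lines have pairwise angles at least $8\alpha$. Set
$$b_l=8\alpha l,\qquad f_j(x)=\frac1n\sum_{l=1}^n\sigma(\theta_j\cdot x-b_l).$$
Then $0<b_l\le r/4$ and $0\le f_j\le1$.

An aligned neuron makes an angle less than $\pi\alpha$ with the corresponding line. Each neuron is therefore aligned with at most one $\theta_j$. Choose $j$ with at most $N/m\le n/2$ aligned neurons.

On the intersection of $B$ with the hyperplane of an aligned neuron, $\theta_j\cdot x$ varies by at most $4\alpha/\sqrt{1-4\alpha^2}<5\alpha$. Consecutive slabs are $6\alpha$ apart, so the neuron is close to at most one pair $(\theta_j,b_l)$. Whatever the biases of $g$, at least $n/2$ of these pairs have no close neuron.

We may assume $\|f_j-g\|_p\le1$, so that $\|g\|_1\le2$. For each pair with no close neuron, take $\Psi_l$ from Lemma 3. All terms of $f_j$ except the $l$th are affine on its slab. Hence
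$$\int\Psi_l(f_j-g)\,dx\ge\frac1n-2\alpha\ge\frac1{2n}.$$
The slabs are disjoint and have total measure at most $Cn\alpha$. Summing and applying Hölder's inequality gives
$$\frac14\le C\alpha^{-2}\log^{d+2}(N/\alpha)\,(n\alpha)^{1-1/p}\,\|f_j-g\|_p.$$
Since $\log(N/\alpha)\le C\log(2m)$, this is the lower bound.

For exact representation, use all $mn$ neurons with output weight $1/n$, and set $\beta_j=(j,j^2)$. Give neuron $(i,l)$ the direction $\theta_i$ and the bias $-b_l-2(i-j)^2$, which is affine in $\beta_j$. It vanishes on $B$ unless $i=j$. ∎

At this accuracy, sharing saves at most half of the neurons. Additional task parameters do not change this, and neither do task-specific output weights.

### 4.3 Effect of task parameter dimension

The remaining obstruction applies at any depth. We use the pseudo-dimension method of Maiorov and Ratsaby (1999), with the layerwise count of Bartlett et al. (1998).

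**Proposition 5.** *Let $h(x,\beta)$ be a feedforward ReLU network with $L$ hidden layers of width at most $N$, and let $\beta\in\mathbf R^k$. With $D=kL\log(3NL)$,*
$$\sup_{f\in\mathcal V}\inf_\beta\|f-h(\cdot,\beta)\|_1\ge c\big(D\log^2(2D)\big)^{-\gamma}.$$

*Proof.* Let $n$ be large. By (F2), there are $2^n$ tasks separated by $cn^{-\gamma}$ in $L_2$. By (F1), and by rounding all parameters to precision $s^{-3}$, the class $\mathcal V$ is covered by $\exp(Cs\log s)$ uniform balls of radius $Cs^{-\gamma}$.

Take $s=\lfloor cn/\log n\rfloor$. One of these balls contains at least $2^{n/2}$ of the separated tasks. The inequality $\|f\|_1\ge\|f\|_2^2/\|f\|_\infty$ shows that those tasks are separated in $L_1$ by
$$\delta_n=c(n\log n)^{-\gamma}.$$

Next, fix $P\ge k$ inputs and thresholds. Once the activation patterns of the earlier layers are fixed, the at most $PN$ preactivations of the next layer are affine in $\beta$. They have at most $(ePN/k)^k$ activation patterns. The same bound applies to the comparisons of the outputs with the thresholds. Shattering thus requires
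$$2^P\le(ePN/k)^{k(L+1)},$$
so the pseudo-dimension of $\{h(\cdot,\beta)\}$ is at most $CD$.

Clipping outputs to $[-2,2]$ increases neither the error nor the pseudo-dimension. If every task had error below $\delta_n/3$, the clipped class would contain $2^{n/2}$ functions separated by $\delta_n/3$. Then (F3) would give $n\le CD\log n$. This is false for $n=\lceil C'D\log(2D)\rceil$ with $C'$ large. Substituting this $n$ in $\delta_n$ proves the claim. ∎

In particular, reaching error $\varepsilon\le1/2$ on $\mathcal V$ with a scalar task parameter requires
$$L\log(3NL)\ge c\,\varepsilon^{-2d/(d+3)}/\log^2(1/\varepsilon).$$
At fixed depth, the width is then superpolynomial in $1/\varepsilon$.

We can now state the main result.

**Theorem 6.** *For $d\ge2$, $N\ge2$, $k\ge1$ and $1\le p\le\infty$,*
$$c(\log N)^{-(d+2)}\le\frac{E_p(N,k)}{N^{-2/d}+N^{-(1+1/p)/(d-1)}+k^{-1/2-3/(2d)}}\le C(\log N)^5.$$

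*Proof.* The upper bound is Proposition 2. For the lower bound, it is enough to treat the three terms separately.

Theorem 4 with $n=\lceil(2N)^{1/d}\rceil$ and $m=n^{d-1}$ gives the first term. With $n=1$ and $m=2N$, it gives the second. If $k\le N$, Proposition 5 with $L=1$ gives
$$E_p(N,k)\ge E_1(N,k)\ge ck^{-\gamma}(\log N)^{-3\gamma},$$
and $3\gamma\le d+2$. If $k>N$, the third term is smaller than the first, because $\gamma\ge2/d$. ∎

### 4.4 Comparison with other architectures

The same tools give the rate for last-layer networks. For $p=2$, the lower bound is already known without logarithms (Siegel and Xu, 2024).

**Proposition 7.** *Let $E_p^{\mathrm{LL}}(N)$ be the optimal worst-case $L_p$ error on $\mathcal V$ with one fixed hidden layer of $N\ge2$ ReLU neurons and a task-specific output layer. For $1\le p\le\infty$,*
$$c(\log N)^{-(d+2)}N^{-(1+1/p)/d}\le E_p^{\mathrm{LL}}(N)\le CN^{-(1+1/p)/d}.$$

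*Proof.* For the upper bound, use the interpolation from Proposition 2 on a uniform grid with $2^j$ of order $N^{1/d}$. Each neuron has error at most $C2^{-j}$, supported on a set of measure at most $C2^{-j}$. Integrate its $L_p$ error against $|\mu|$.

For the lower bound, take the pairs $(\theta_j,b_l)$ from Theorem 4 with $n=\lceil(2N)^{1/d}\rceil$ and $m=n^{d-1}$. There are more than $N$ pairs, and each fixed neuron is close to at most one. Choose a pair with no close neuron and let $f(x)=\sigma(\theta_j\cdot x-b_l)$.

If $\|f-g\|_p\le1$, Lemma 3 gives $\int\Psi(f-g)\,dx\ge1/2$. By Hölder's inequality, $\|f-g\|_p\ge c\alpha^{1+1/p}/\log^{d+2}(N/\alpha)$, where $\alpha$ has order $N^{-1/d}$. ∎

The restriction to one hidden layer is necessary for the width terms in Theorem 6. To see this, we use the standard approximation of products through squares (see Yarotsky, 2017).

**Proposition 8.** *For $0<\varepsilon<1$, there is a learned-context network with two hidden layers, at most $C\varepsilon^{-1/\gamma}$ task parameters and at most $C\varepsilon^{-1/\gamma-1/2}\le C\varepsilon^{-5/2}$ neurons that approximates every task in $\mathcal V$ uniformly to within $\varepsilon$.*

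*Proof.* Take $s=\lceil C\varepsilon^{-1/\gamma}\rceil$. Apply (F1) to both parts of $\mu$, and split the atoms into pieces of mass at most $1/s$. Every task is then within $\varepsilon/2$ of
$$\frac1s\sum_{i=1}^{2s}\sigma\big(\zeta_i\cdot(x,1)\big)-\frac1s\sum_{i=2s+1}^{4s}\sigma\big(\zeta_i\cdot(x,1)\big),\qquad\zeta_i\in[-1,1]^{d+1}.$$
Let $\beta$ list the vectors $\zeta_i$. Use $4uv=(u+v)^2-(u-v)^2$ and interpolate the squares by piecewise linear functions. The first hidden layer computes each inner product to within $\varepsilon/8$ with $C\varepsilon^{-1/2}$ neurons. The second applies $\sigma$. ∎

## 5 Summary and discussion

Table 1 collects the exponents of the width.

| Adaptation | $L_1$ | $L_2$ | $L_\infty$ |
|---|---|---|---|
| Last layer | $2/d$ | $3/(2d)$ | $1/d$ |
| Learned context | $2/d$ | $\min\{2/d,\ 3/(2d-2)\}$ | $1/(d-1)$ |

*Table 1: The exponent $a$ in the optimal error $N^{-a}$ on $\mathcal V$, up to logarithms, for one hidden layer and unrestricted task parameter dimension.*

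The two width terms have different causes. A task with one kink needs a neuron in nearly the right direction, and $N$ directions resolve angles of order $N^{-1/(d-1)}$. A task with many parallel kinks needs many such neurons. The shared network must reserve them in every direction, which limits the resolution to $N^{-1/d}$. The single kink is the harder task when $d(1-1/p)>2$, and the parallel kinks are harder when $d(1-1/p)<2$.

The larger gain is in the task parameters. For $L_2$ error $\varepsilon$ on $\mathcal V$, a last-layer network of any depth needs at least $c\varepsilon^{-2d/3}$ of them (Siegel and Xu, 2024). A shallow learned-context network needs $\varepsilon^{-2d/(d+3)}$, up to logarithms. By Theorem 6, it attains this count together with essentially its smallest possible width. By Proposition 5, no network of fixed depth and width polynomial in $1/\varepsilon$ improves the exponent.

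These are worst-case statements about approximation. The construction may use very large task parameters, and we make no claim that training finds them. We have not determined the exact logarithmic factors, the dependence of the constants on $d$, or the optimal width with two hidden layers.

## 6 Conclusion

For one hidden ReLU layer and tasks in the variation ball, the optimal error of a learned-context network is, up to logarithms, a sum of three powers. Two come from the shared directions, and one from the number of task parameters. The context gives a short description of each task, but the exponent of the required width still grows linearly with the input dimension. A second hidden layer removes that growth.

## Appendix A: Detecting a missing kink

The test function in Lemma 3 is a localized ridge function with vanishing moments, in the spirit of ridgelets (Candès, 1999). It responds weakly to each neuron that is not close. We must exclude the possibility that very large output weights amplify these responses while the network itself stays small.

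### A.1 A stability inequality

Write $\hat x=(x,1)$ and $z=(w,q)\in\mathbf R^{d+1}$. Call a $C^2$ function $\Phi$ on $\mathbf R^{d+1}\setminus\{0\}$ *admissible* if $\Phi(\lambda z)=|\lambda|\Phi(z)$ for $\lambda\ne0$, and $\Phi(z)=0$ whenever $|q|>r|w|$. Let $\|\Phi\|$ be the largest norm of its derivatives of order at most two at points of the unit sphere.

**Lemma 9.** *Let $\Phi$ be admissible, and let $g(x)=A(x)+\sum_{i=1}^Na_i\sigma(z_i\cdot\hat x)$ with $A$ affine and all $z_i\ne0$. Then*
$$\Big|\sum_{i=1}^Na_i\Phi(z_i)\Big|\le CN^{2d+2}\,\|\Phi\|\,\|g\|_1.$$

No separation between the neurons is assumed. The proof selects a line on which their pairwise distances are preserved up to a factor of order $N^2$. A similar selection underlies the comparison of sliced and ordinary Wasserstein distances by Carrière et al. (2017).

*Proof.* Absorb neurons with $w_i=0$ into $A$; they contribute nothing to the left side. Rotate the coordinates so that no remaining $w_i$ has a zero entry.

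Use a smooth, even partition of unity in $w/|w|$ to write $\Phi$ as a sum of $d$ admissible functions. The $l$th is supported where the $l$th entry of $w$ has absolute value at least $|w|/(2\sqrt d)$, and has norm at most $C\|\Phi\|$. It suffices to treat one of these functions, which we again call $\Phi$. Write $x=(y,t)$, with $t$ the corresponding coordinate.

*Hyperplanes as graphs.* Identify an affine function $\tau(y)=u\cdot y+b$ with its coefficient vector, and put $\phi(\tau)=\Phi(-u,1,-b)$. Rescale the neurons, use $\sigma(-s)=\sigma(s)-s$, and merge duplicates. We obtain
$$g=A+\sum_i a_i\,\sigma\big(t-\tau_i(y)\big)$$
with distinct $\tau_i$, and the sum to be bounded becomes $\sum_ia_i\phi(\tau_i)$.

We have $\|\nabla^2\phi\|_\infty\le C\|\Phi\|$. On the support of $\phi$, we have $|u|\le2\sqrt d$ and $|b|\le2r\sqrt d$. Therefore
$$|\tau(y)|\le2/5\qquad\text{for }\tau\in\operatorname{supp}\phi,\ |y|\le r.\tag{3}$$
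Add the constants $-1/2$ and $1/2$ to the list of $\tau_i$, with coefficient zero, if they are absent.

*A tube without crossings.* For a nonzero affine $\tau$, the fraction of the ball $|y|\le r$ on which $|\tau(y)|<\delta|\tau|$ is at most $C\delta$. Take $\rho=c/N^2\le r$. A union bound gives $y_0$ in this ball such that
$$|(\tau_i-\tau_j)(y_0)|\ge2\rho|\tau_i-\tau_j|\qquad\text{for all }i,j.$$
On $Y=\{y:|y-y_0|\le\rho\}$, it follows that
$$|(\tau_i-\tau_j)(y)|\ge\rho|\tau_i-\tau_j|.\tag{4}$$
The graphs are thus ordered over $Y$. Relabel those from $-1/2$ to $1/2$ as
$$-1/2=\tau_0<\tau_1<\dots<\tau_n=1/2.$$
By (3), $\phi$ vanishes at all the other graphs, and both $\phi$ and $\nabla\phi$ vanish at $\tau_0$ and $\tau_n$.

For $0\le j<n$, the cells $G_j=\{(y,t):y\in Y,\ \tau_j(y)<t<\tau_{j+1}(y)\}$ are disjoint subsets of $B$. On $G_j$, write $g=A_jt-T_j(y)$ with $A_j$ scalar and $T_j$ affine. For $0<j<n$,
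$$A_j-A_{j-1}=a_j,\qquad T_j-T_{j-1}=a_j\tau_j.$$

*Summation by parts.* Define the linear forms
$$\Lambda_j(a,T)=a\,\phi(\tau_j)+\nabla\phi(\tau_j)\cdot(T-a\tau_j).$$
Then $\Lambda_j(a_j,a_j\tau_j)=a_j\phi(\tau_j)$ and $\Lambda_0=\Lambda_n=0$. Hence
$$\sum_{j=1}^{n-1}a_j\phi(\tau_j)=\sum_{j=0}^{n-1}(\Lambda_j-\Lambda_{j+1})(A_j,T_j).$$
Put $\delta_j=\tau_{j+1}-\tau_j$ and $U_j=T_j-A_j\tau_j$. The $j$th term on the right equals
$$A_j\big[\phi(\tau_j)-\phi(\tau_{j+1})+\nabla\phi(\tau_{j+1})\cdot\delta_j\big]+\big[\nabla\phi(\tau_j)-\nabla\phi(\tau_{j+1})\big]\cdot U_j.$$
By Taylor's theorem, its absolute value is at most
$$C\|\Phi\|\big(|A_j||\delta_j|^2+|U_j||\delta_j|\big).\tag{5}$$

*Comparison with the integral.* By (4), $G_j$ contains all points $(y,\tau_j(y)+s)$ with $y\in Y$ and $0<s<\rho|\delta_j|$. At these points, $g=A_js-U_j(y)$. Rescale this region to a fixed cylinder and use the equivalence of norms on affine functions. This gives
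$$\begin{aligned}
\int_{G_j}|g|\,dx&\ge c\rho^d|\delta_j|\big(\rho|A_j||\delta_j|+|U_j(y_0)|+\rho|\nabla U_j|\big)\\
&\ge c\rho^{d+1}\big(|A_j||\delta_j|^2+|U_j||\delta_j|\big).
\end{aligned}$$
Combine this with (5) and sum over the disjoint cells. Since $\rho^{-(d+1)}\le CN^{2d+2}$, the lemma follows. ∎

### A.2 Proof of Lemma 3

Use orthonormal coordinates $x=(y,t)$ with $t=\theta\cdot x$. Let $M\ge2$ be even and $0<\eta\le\alpha$; both are chosen below. Let $\kappa(y)$ be the multiple of $(1-4|y|^2/r^2)_+^{M+1}$ with integral one. Then $\kappa\in C^M$ and $\kappa\le CM^{(d-1)/2}$. With $P_M$ the Legendre polynomial, define
$$\Psi_0(y,t)=\kappa(y)\,P_M\Big(\frac{t-b}{\eta}\Big)\mathbf 1_{\{|t-b|\le\eta\}}.$$
This function is supported in $S(\theta,b)\cap rB$ and annihilates affine functions.

*Response to the target.* We have $\int\Psi_0\,\sigma(t-b)\,dx=\eta^2I_M$. Integration by parts in Legendre's equation gives
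$$I_M=\int_0^1sP_M(s)\,ds=-\frac{P_M(0)}{(M-1)(M+2)}.$$
Since $|P_M(0)|=2^{-M}\binom M{M/2}\ge1/(M+1)$, we get $|I_M|\ge(M+2)^{-3}$.

*Response to other neurons.* Put $\Phi_0(z)=\int\Psi_0(x)\sigma(z\cdot\hat x)\,dx$, and write $z=(v,w_t,q)$ in the present coordinates. Because $\Psi_0$ annihilates affine functions, $\Phi_0$ is even and vanishes when $|q|>r|w|$. It is also positively homogeneous of degree one.

Let $F(s)=\int\kappa(y)\sigma(y_1+s)\,dy$. Its second derivative is a marginal density of $\kappa$, so $F\in C^{M+2}$. Cauchy's estimate for the polynomial defining $\kappa$ gives
$$\sup_s|F^{(j)}(s)|\le C^MM!,\qquad M\le j\le M+2.$$
For $v\ne0$, radial symmetry shows that $\int\kappa(y)\sigma(v\cdot y+s)\,dy=|v|F(s/|v|)$. Rodrigues' formula and $M$ integrations by parts then yield
$$\Phi_0(z)=\frac{\eta^{M+1}w_t^M}{2^MM!\,|v|^{M-1}}\int_{-1}^1(1-s^2)^M\,F^{(M)}\Big(\frac{w_t(b+\eta s)+q}{|v|}\Big)\,ds.\tag{6}$$

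Fix a smooth $\chi$ equal to zero on $[0,1/2]$ and one on $[1,\infty)$. The function
$$\Phi(z)=\chi\big(|v|/(\alpha|z|)\big)\,\Phi_0(z)$$
is admissible. Where $|z|=1$ and $|v|\ge\alpha/2$, each of the first two differentiations of (6), or of the cutoff, increases the bound by a factor of at most $CM\alpha^{-2}$. Thus, for some $C_1\ge1$ depending only on $d$,
$$\|\Phi\|\le(C_1\eta/\alpha)^M\alpha^{-4}.$$
Choose $\eta=\alpha/(2C_1)$, so that $\|\Phi\|\le2^{-M}\alpha^{-4}$.

Consider a neuron with $z\ne0$ that is not close to $(\theta,b)$. If it is affine on the slab, then $\Phi_0(z)=\Phi(z)=0$. Otherwise its hyperplane meets the slab, so $|q|\le|w|$, and it is not aligned. Then $|v|\ge2\alpha|w|\ge\alpha|z|$, and again $\Phi_0(z)=\Phi(z)$. For $g$ as in the third property, Lemma 9 therefore gives
$$\Big|\int\Psi_0\,g\,dx\Big|=\Big|\sum_ia_i\Phi(z_i)\Big|\le CN^{2d+2}\,2^{-M}\alpha^{-4}\|g\|_1.$$

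*Normalization.* Set $\Psi=\Psi_0/(\eta^2I_M)$. The first property holds. Since $|P_M|\le1$ on $[-1,1]$,
$$\|\Psi\|_\infty\le CM^{(d+5)/2}\alpha^{-2},\qquad\Big|\int\Psi g\,dx\Big|\le CM^3N^{2d+2}\,2^{-M}\alpha^{-6}\|g\|_1.$$
Taking $M=2\lceil C'\log(N/\alpha)\rceil$ with $C'$ sufficiently large gives the other two properties. ∎
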